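# Additive Metamodels With Latin Hypercube Sampling: Stability and Exact Risk in the Proportional Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fit of an additive metamodel with $p$ parameters to a Latin hypercube sample of size $n$, when $p$ may be proportional to $n$ and the number of inputs may grow with $n$. Let $L$ be the sum over the inputs of the maximal one-dimensional leverages, each assumed to be at most $1/2$. If $L\le1$, we prove that the spectrum of the Gram matrix lies asymptotically in $[(1-\sqrt L)^2,(1+\sqrt L)^2]$. For models with constant leverages, $(1+\varepsilon)p$ runs therefore give a stable fit. In contrast, independent sampling is unstable at every fixed ratio $n/p$ for step functions or trigonometric polynomials in a bounded number of inputs. When $L$ is bounded away from one and the leverages are asymptotically flat, we obtain the exact asymptotic error of least squares for every simulation code whose residual has a bounded fourth moment.

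## 1 Introduction

Latin Hypercube Sampling (LHS) [1] is a standard design for expensive simulation codes. Its classical theory concerns averages: the main effects of the code disappear from the asymptotic variance [2], and a Central Limit Theorem holds [3, 4]. Hakimi [5] extended these results to smooth $Z$-estimators with a fixed number of parameters, with a view to fitting metamodels.

For a correctly specified regression, however, the score is centered given the inputs. It has no main effects, so this theory finds no first-order advantage for LHS. Moreover, metamodels are often fitted with few runs per parameter: the first experiment in [5] has 9 parameters and 40 to 100 runs. This raises two questions. How many Latin hypercube runs are needed to estimate $p$ parameters? What is the error when $p$ is comparable to the sample size $n$?

We address them for additive metamodels $c+\sum_{j\le d}f_j(x_j)$, where $f_j$ ranges over a space of dimension $k_j$. Write $p=\sum k_j$, $a_j=k_j/n$ and $a=p/n$. Let $\ell_j$ be the maximal leverage of the one-dimensional fit on input $j$, and let $L=\sum\ell_j$. We assume $\ell_j\le1/2$. The number of inputs $d\ge2$ may be fixed or may grow as fast as $n$.

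* **Stability (Theorem 1).** If $L\le1$, the spectrum of the Gram matrix lies asymptotically in an explicit subinterval of $[(1-\sqrt L)^2,(1+\sqrt L)^2]$. For constant leverages $L=p/n$, so the threshold is the one imposed by counting parameters.
* **Exact risk (Theorem 2).** Suppose that $L$ is bounded away from one, that the leverages are asymptotically flat, and that the residual and the noise have bounded fourth moments. The squared estimation error of least squares, measured on the grid of levels, is then
$$\kappa\big(\sigma^2+\|r_{rem}\|_2^2\big)+\sum_j\frac{\kappa-a_j}{1-a_j}\|r_j\|_2^2+o_p(1),\qquad \kappa=\frac{\sum_ja_j(1-a_j)}{1-a}.\tag{1}$$
Here $\sigma^2$ is the noise variance, possibly zero, $r_{rem}$ is the non-additive part of the code, and $r_j$ is the part of its $j$th main effect missed by the model.

For independent and identically distributed (i.i.d.) designs, the general stability theorem [6] requires logarithmic oversampling. Proposition 5 shows that no constant oversampling factor suffices, even for additive models. The logarithm can be removed by selecting and weighting points according to the model [7, 8], whereas LHS is drawn without reference to it. The interval above has the form of the Bai–Yin interval [9]. The factor $\kappa$ is smaller than the factor $a/(1-a)$ for design matrices with independent entries [10]. For minimax rates in additive regression under independent sampling, see [11].

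For fixed $d$, Theorem 1 is a statement of the same kind as Friedman's theorem [12, 13] and the strong convergence of random permutations [14], and its step-function case is close to [15]. Our contributions are the leverage criterion, uniform in $d$, and formula (1). We prove the fixed-$d$ estimate that we need by the characteristic polynomial method of [16], which was applied to sums of permutation matrices in [17].

Section 2 describes the design. Section 3 defines the metamodel and states the results we borrow. Section 4 proves the two theorems, and Section 5 gives applications.

## 2 General notations, definitions, and properties of LHS

We write $[n]=\{1,\dots,n\}$ and $(n)_q=n(n-1)\cdots(n-q+1)$. The vector of ones is $\mathbf 1$, the standard basis is $(e_i)$, and $Q=I-\mathbf 1\mathbf 1^T/n$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The diagonal part of a matrix $M$ is $\Delta M$. We write $X_n\approx Y_n$ when $X_n-Y_n=o_p(1)$. A word $w=w_1\cdots w_m$ is *reduced* if consecutive letters differ, and $A_w$ stands for $A_{w_1}\cdots A_{w_m}$.

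Each input $j\in[d]$ has $n$ levels $t_{j,1},\dots,t_{j,n}$. The runs are
$$x^{(i)}=(t_{1,\pi_1(i)},\dots,t_{d,\pi_d(i)}),\qquad i\in[n],$$
where the $\pi_j$ are independent uniform permutations. In *classic* LHS, the levels are drawn independently and uniformly, one in each interval $((i-1)/n,i/n)$. In *centered* LHS, they are the midpoints. We define the matrix $\Pi_j$ by $(\Pi_jv)_i=v_{\pi_j(i)}$.

Until Section 5.2 we condition on the levels and identify their grid with $[n]^d$. The norms $\|\cdot\|_q$ refer to the uniform law on this grid. For a function $\varphi$, the bold letter $\boldsymbol\varphi$ denotes the vector of its values at the runs. Its orthogonal ANOVA decomposition is $\varphi=\sum_{u\subset[d]}\varphi_u$. The main effects are $\varphi_j=\varphi_{\{j\}}$, and $\varphi_{rem}=\sum_{|u|\ge2}\varphi_u$.

Two distinct runs take a uniform pair of distinct levels in each input, independently across inputs. This gives the following standard fact. Averaging over the runs leaves distinct ANOVA components uncorrelated and, for $u\ne\emptyset$, multiplies the mean square of $\varphi_u$ by
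$$\frac1n+\frac{n-1}n\Big(\frac{-1}{n-1}\Big)^{|u|}\in\Big[0,\frac1{n-1}\Big].\tag{2}$$

We also use that, for every $J\subset[d]$,
$$\sum_j\|\varphi_j\|_4^4\le4\|\varphi\|_4^4,\qquad \Big\|\sum_{j\in J}\varphi_j\Big\|_4^4\le3\Big(\sum_j\|\varphi_j\|_2^2\Big)^2+\sum_j\|\varphi_j\|_4^4.\tag{3}$$
The first inequality follows by interpolation, since $\varphi\mapsto(\varphi_j)_j$ has norm at most 1 in $L^2$ and at most 2 in $L^\infty$. The second follows from independence.

## 3 Definitions and properties on additive metamodels

### 3.1 The estimator

For each input, let $W_j\subset\mathbf 1^\perp$ be a space of centered functions of its levels, of dimension $k_j\ge1$. Let $U_j$ be an $n\times k_j$ matrix whose columns form an orthonormal basis of $W_j$, and let $P_j^\circ=U_jU_j^T$. The *leverages* are the diagonal entries of $P_j^\circ$. Their mean is $a_j$, and $\ell_j$ denotes any upper bound for them. Put
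$$\Phi=[\Pi_1U_1,\dots,\Pi_dU_d],\quad G=\Phi^T\Phi,\quad P_j=\Pi_jP_j^\circ\Pi_j^T,\quad S=\Phi\Phi^T=\sum_jP_j .$$
If $f=\sum f_j$ with $f_j=\sqrt n\,U_j\theta_j$, then $\|f\|_2=|\theta|$ and $n^{-1}|\boldsymbol f|^2=\theta^TG\theta$. Thus $G$ compares the norm on the runs with the norm on the whole grid.

We observe $y_i=g(x^{(i)})+\zeta_i$, where $g$ is the code and $\zeta_i$ is noise. Write $g=c+f^*+r$, where $c$ is the mean of $g$ and $f^*$ is its orthogonal projection on $\bigoplus W_j$. Then $r_j\perp W_j$ and $r_{rem}=g_{rem}$. When $G$ is invertible, the least squares estimator $\hat f$ of $f^*$ has coefficients $G^{-1}\Phi^Ty/\sqrt n$. With $S^+$ the pseudo-inverse of $S$, it satisfies
$$\|\hat f-f^*\|_2^2=n^{-1}(\boldsymbol r+\zeta)^TS^+(\boldsymbol r+\zeta).\tag{4}$$

### 3.2 Three known results

**Proposition 1** ([18], consequence of Theorem 6). *Attach an $n\times n$ matrix $M_e$ to each edge of a connected directed graph on $q$ vertices, with loops and multiple edges allowed. Then*
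$$\Big|\sum_{i\in[n]^q}\ \prod_{e=(s,t)}M_e(i_s,i_t)\Big|\le n^{\max(1,(q-1)/2)}\prod_e\|M_e\|.$$

By Möbius inversion, the same sum restricted to distinct indices is the full sum plus a fixed linear combination of sums over graphs with merged vertices.

**Proposition 2** ([19], Theorem 2.2 and Lemma 4.3). *Let $A_1,\dots,A_d$, with $d$ fixed, be uniformly bounded matrices conjugated by independent uniform permutations. Fix a nonempty reduced word $w$. For each $s$, let $M_s$ be a fixed monomial in $A_{w_s}$ whose coefficients are diagonal matrices, obtained from the $A_j$ by a fixed sequence of products and applications of $\Delta$. Then*
$$n^{-1}\,\mathbb E\,\Big\|\Delta\prod_s(M_s-\Delta M_s)\Big\|_F^2\to0.$$

The last result concerns anticommuting variables $\psi_i$ with left derivatives $\partial_i$. For an antisymmetric matrix $\Gamma$, let $\langle F\rangle_\Gamma$ be the constant term of $\exp(\sum_{i<k}\Gamma_{ik}\partial_k\partial_i)F$. On a monomial, this is the corresponding Pfaffian minor of $\Gamma$.

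**Proposition 3** (Gaussian integration and Wick's formula; see [20], Appendix A). *Let $M$ be antisymmetric and $\Omega=\exp(\frac12\psi^TM\psi)$. Then $\langle\Omega\rangle_\Gamma^2=\det(I-\Gamma M)$. If this is nonzero and $N=M(I-\Gamma M)^{-1}$, then*
$$\langle\partial_{i_1}\cdots\partial_{i_q}\Omega\rangle_\Gamma=\pm\langle\Omega\rangle_\Gamma\operatorname{Pf}(N_{i_si_t})_{s,t\le q}.$$

## 4 Additive metamodels under LHS

### 4.1 A preliminary spectral bound

**Proposition 4.** *Fix $d\ge2$ and $s_1,\dots,s_d>0$ with $\sum_js_j^2/(1+s_j^2)\le1$. Let $A_j^\circ$ be real symmetric $n\times n$ matrices, bounded in norm uniformly in $n$. Assume that $\Delta A_j^\circ=0$, that $A_j^\circ\mathbf 1=0$, and that the rows of $A_j^\circ$ have norm at most $s_j$. Put $A_j=\Pi_jA_j^\circ\Pi_j^T$. Then the block matrix $B=(1_{j\ne k}A_k)_{j,k\le d}$ has spectral radius at most $1+o_p(1)$.*

*Proof.* Let $T_{jk}=1_{j\ne k}s_js_k$ and $R_{jk}=\sqrt{T_{jk}}$. The assumption on the $s_j$ means that $T\preceq I$. Since $T$ has nonnegative entries, $\|T\|\le1$. After dividing $A_j$ by $s_j$ and conjugating $B$ by $\operatorname{diag}(\sqrt{s_j})$, we may assume that all rows have norm at most 1 and that $B=(R_{jk}A_k)$. We call $j\in[d]$ a color and $i\in[n]$ a site, and write $\det(I-zB)=\sum_mc_mz^m$.

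**Step 1: fixed powers.** For fixed $m$, we show that
$$n^{-1}\mathbb E\|B^m\|_F^2\le d+o(1),\qquad \mathbb E(\operatorname{tr}B^m)^2\le3d^2m^2+o(1).\tag{5}$$

For reduced words $w,w'$, consider $\Delta(A_{w_1}\cdots A_{w_q}DA_{w'_q}\cdots A_{w'_1})$, starting from $q=m$ and $D=I$. If $w_q\ne w'_q$, it is negligible by Proposition 2. Otherwise that proposition lets us replace $A_{w_q}DA_{w_q}$ by its diagonal part, whose norm is at most $\|D\|$. By induction, $n^{-1}\mathbb E\operatorname{tr}(A_wA_{w'}^T)\le1_{w=w'}+o(1)$. Summing with the weights gives $\sum_{j,k}(T^m)_{jk}+o(1)\le d+o(1)$.

For the second bound, expand the two traces as closed walks in which consecutive edges have different colors. Group the terms according to which sites coincide. Each pattern is a colored graph $H$ with $v$ vertices, whose edges of color $j$ form a graph $H_j$ with $v_j$ vertices. Apart from the weights $R_{jk}$, its contribution is
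$$(n)_v\prod_j\frac{\operatorname{inj}(H_j)}{(n)_{v_j}},$$
where $\operatorname{inj}(H_j)$ is the graph sum of $A_j^\circ$ over distinct indices.

Graphs with loops contribute zero. Every vertex meets at least two colors, so $2v\le\sum v_j$. By Proposition 1, a connected graph on $q\ge2$ vertices has sum $O(n^{q/2})$, and $o(n^{q/2})$ if $q\ge3$. In particular $\operatorname{inj}(H_j)$ differs from the full sum by $o(n^{v_j/2})$. The contribution is therefore $o(1)$ unless each vertex meets exactly two colors and each component of each $H_j$ has two vertices.

In that case, merging parallel edges of equal color turns $H$ into one or two disjoint cycles, around which the walks wind without turning back. In a cycle covered $\nu$ times, an edge of color $j$ contributes $n^{-1}\sum_{i,i'}A_j(i,i')^\nu$. This vanishes for $\nu=1$ and has modulus at most 1 for $\nu\ge2$. For $\nu\ge2$, the weights of all colorings of a cycle of length $q$ sum to at most $\operatorname{tr}T^q\le d$. Two disjoint cycles thus give at most $(md)^2$. A common cycle gives at most $2m^2d$, counting its length and the start and direction of the second walk. This proves (5).

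**Step 2: coefficients of degree at most $\delta n$.** We claim that for each $\varepsilon>0$ there are $\delta>0$ and $C$ such that
$$\mathbb E\,c_m^2\le Ce^{\varepsilon m}\qquad(m\le\delta n).\tag{6}$$

Take anticommuting variables $\psi^\alpha_{j,i}$ with $\alpha\in[4]$, and put
$$\Omega_j=\exp\sum_{i,i'}A_j(i,i')\big(\psi^1_{j,i}\psi^2_{j,i'}+\psi^3_{j,i}\psi^4_{j,i'}\big).$$
Let $\langle\cdot\rangle$ pair $\psi^1_{j,i}$ with $\psi^2_{k,i}$, and $\psi^3_{j,i}$ with $\psi^4_{k,i}$, with weight $-R_{jk}$. By the Cauchy–Binet formula, $c_m^2$ is the contribution to $\langle\prod_j\Omega_j\rangle$ of the monomials having degree $m$ for each $\alpha$. Taking expectations replaces $\Omega_j$ by $\mathbb E\Omega_j$.

In a monomial, the *type* of site $i$ for color $j$ is the set $\tau\subset[4]$ of those $\alpha$ for which $\psi_{j,i}^\alpha$ occurs. It is called even or odd according to $|\tau|$. For $\tau\ne\emptyset$, let $\mu_{j,\tau}$ count the sites of that type, and let $|\mu_j|=\sum_\tau\mu_{j,\tau}$.

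The element $\mathbb E\Omega_j$ is invariant under permutations of sites. The modulus of one of its coefficients therefore depends only on $\mu_j$, and we write it as $Z_j(\mu_j)\,\mu_j!/(n)_{|\mu_j|}$. This coefficient *vanishes if an odd type occurs twice*, because exchanging the two sites changes the sign of the monomial.

The functional $\langle\cdot\rangle$ factorizes over sites up to sign. The sum of its moduli over monomials with counts $\mu$ is thus the coefficient $Y(\mu)$ of $y^\mu$ in $F(y)^n$, for a fixed polynomial
$$F(y)=1+\sum_{j<k}\sum_{\tau\ne\emptyset}R_{jk}^{|\tau|}\,y_{j,\tau}\,y_{k,\tau^*}+O(|y|^3).$$
Here $*$ exchanges 1 with 2 and 3 with 4. With $Z(\mu)=\prod_jZ_j(\mu_j)$, we get
$$\mathbb E\,c_m^2\le(1-4\delta)^{-4m}\sum_{|\mu|\le4m}Y(\mu)Z(\mu)\frac{\mu!}{n^{|\mu|}}.\tag{7}$$

Fix the odd counts, for which there are at most $2^{8d}$ choices, and let $\nu$ be their total. Let $x\in\mathbb C^{7d}$ collect the variables of the even types. We shall show that $Y$ and $Z$, as functions of the even counts, are the moduli of the coefficients of two polynomials bounded by
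$$Cn^{\nu/2}\exp\big((1+\varepsilon)n|x|^2/2\big)\qquad\text{for }|x|\le\eta(\varepsilon).\tag{8}$$

Suppose that $\sum b_\mu x^\mu$ satisfies (8) and that $q\le\eta^2n$. Parseval's identity on the sphere of radius $\sqrt{q/n}$ gives
$$\sum_{|\mu|=q}|b_\mu|^2\frac{\mu!}{n^q}\le Cn^\nu e^{(1+\varepsilon)q}\frac{(q+7d-1)!}{q^q}\le Cn^\nu(q+1)^{7d}e^{\varepsilon q}.$$
Apply the Cauchy–Schwarz inequality in (7). The factor $n^\nu$ cancels the odd part of $n^{-|\mu|}$, and (6) follows after decreasing $\varepsilon$ and $\delta$.

For $Y$, give the odd variables modulus $n^{-1/2}$. Since $R_{jk}^4\le R_{jk}^2=T_{jk}$ and $\|T\|\le1$, we have $|F|\le1+|x|^2/2+C|x|^3+C/n$. Cauchy's estimate in the odd variables gives (8).

**Step 3: proof of (8) for $Z$.** It suffices to treat one color, whose index we drop. Let its odd types be $\tau_1,\dots,\tau_\nu$. Let $\partial_i^\tau$ be the product of the derivatives at site $i$ indexed by $\tau$, in decreasing order. Put $E_i=1+\sum_\tau x_\tau\partial_i^\tau$, the sum being over nonempty even types. The required polynomial is the constant term of
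$$\Big(\prod_iE_i\Big)\sum_{i_1,\dots,i_\nu\text{ distinct}}\Big(\prod_{s\le\nu}E_{i_s}^{-1}\partial_{i_s}^{\tau_s}\Big)\Omega.\tag{9}$$
Indeed, the operator is invariant under permutations of sites, so $\Omega$ may be replaced by $\mathbb E\Omega$. Each coefficient in $x$ is then a sum of $(n)_{|\mu|}/\mu!$ equal terms. Each $E_i^{-1}\partial_i^{\tau_s}$ is a linear combination of odd $\partial_i^\tau$, with bounded coefficients not depending on $i$. It therefore suffices to bound (9) without the factors $E_{i_s}^{-1}$, for arbitrary odd types.

Let $X$ be the antisymmetric $4\times4$ matrix with entries $x_{\{\alpha,\beta\}}$ above the diagonal, and let $\Sigma_{\alpha\beta}=e_\alpha e_\beta^T-e_\beta e_\alpha^T$. Choose $\omega$ with $\omega^2=x_{[4]}-\operatorname{Pf}X$. For independent $\xi_i$ uniform on the unit circle, put
$$\Gamma_i=X+\omega(\xi_i\Sigma_{12}+\bar\xi_i\Sigma_{34}),\qquad\Gamma=\bigoplus_i\Gamma_i .$$
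Then $\mathbb E\Gamma_i=X$ and $\mathbb E\operatorname{Pf}\Gamma_i=x_{[4]}$. Applying $\prod E_i$ and taking the constant term is therefore the functional $\mathbb E_\xi\langle\cdot\rangle_\Gamma$.

Use Proposition 3 with $M=\Sigma\otimes A$, where $\Sigma=\Sigma_{12}+\Sigma_{34}$. For small $|x|$, the matrix $N$ has bounded norm. Expanding the Pfaffian gives graph sums on $\nu$ vertices of odd degree, so that every component has at least two vertices. By Proposition 1 and Möbius inversion, these sums are $O(n^{\nu/2})$. It remains to prove that
$$\mathbb E_\xi|\det(I-\Gamma M)|^{1/2}\le\exp\big((1+\varepsilon)n|x|^2/2\big).\tag{10}$$

With $\xi=\operatorname{diag}(\xi_i)$, we have $\Gamma M=H_0+H_1$, where
$$H_0=X\Sigma\otimes A,\qquad H_1=-\omega\operatorname{diag}(\xi A,\xi A,\bar\xi A,\bar\xi A).$$
These matrices have trace zero, and norms $O(|x|)$ and $O(|x|^{1/2})$. Expand $\frac12\log|\det(I-\Gamma M)|$ in traces as $F_0+F_1+F_2$, where $F_s=-\frac14\Re\operatorname{tr}H_s^2$ for $s=0,1$. We bound the three parts.

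* Since $\operatorname{tr}A^2\le n$, we have $|F_0|\le\frac n2\sum_{|\tau|=2}|x_\tau|^2$.
* We have $F_1=-t\sum_{i,i'}V_{ii'}\Re(\xi_i\xi_{i'})$, with $t=\Re(\omega^2)$ and $V_{ii'}=A(i,i')^2$. Here $\Delta V=0$, $\|V\|\le1$ and $|t|\le|x_{[4]}|+|x|^2$. The inequality $\mathbb Ee^{\Re(u\xi_i)}\le e^{|u|^2/4}$ lets us replace the $\xi_i$, one at a time, by standard complex Gaussian variables. For $q=1+\varepsilon/2$, this gives
$$\mathbb Ee^{qF_1}\le\det(I-q^2t^2V^2)^{-1/2}\le(1-q^2t^2)^{-n/2}.$$
* Since $\mathbb EH_1^s=0$ for all $s\ge1$, the terms of $F_2$ with at most one factor $H_0$ have mean zero. Hence $\mathbb EF_2=O(n|x|^{5/2})$. Also, $F_2$ is $O(\sqrt n|x|^{3/2})$-Lipschitz in $(\xi_i)$. Write each $\xi_i$ as a Lipschitz function of a Gaussian variable. For the exponent $q'$ conjugate to $q$, Gaussian concentration gives
$$(\mathbb Ee^{q'F_2})^{1/q'}\le\exp(C_\varepsilon n|x|^{5/2}).$$

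Hölder's inequality yields (10) for small $|x|$. This proves (6).

**Step 4: conclusion.** The sum of $|\lambda|^{2m}$ over the eigenvalues of $B$ is at most $\|B^m\|_F^2$. By (5), for each $\varepsilon>0$ only $o_p(n)$ eigenvalues have modulus above $1+\varepsilon$.

Fix $\rho<1$ and choose $\varepsilon$ with $\rho(1+\varepsilon)<1$. For $|z|\le\rho$ and every eigenvalue $\lambda$,
$$\log|1-z\lambda|\le-\Re\sum_{m\le m_0}\frac{(z\lambda)^m}m+\delta_{m_0}+C_{m_0}1_{|\lambda|>1+\varepsilon},$$
where $\delta_{m_0}\to0$. Summing and using (5), we get $\sup_{|z|\le\rho}|\det(I-zB)|\le e^{o_p(n)}$. By Cauchy's estimate, the terms of degree above $\delta n$ are negligible on every smaller disc. Together with (6), this shows that $\det(I-zB)$ is tight as a holomorphic function on the unit disc.

Along a subsequence, this function and the traces $\operatorname{tr}B^m$ converge jointly in law. By (5), the limits $b_m$ of the traces satisfy $\mathbb Eb_m^2\le3d^2m^2$. The limiting function is therefore $\exp(-\sum b_mz^m/m)$, where the series converges on the whole disc. It has no zero. So, for each $\rho<1$, the probability that $\det(I-zB)$ vanishes somewhere in $|z|\le\rho$ tends to zero. $\blacksquare$

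### 4.2 Stability for any number of inputs

For real $\gamma$, let $\beta_j^-(\gamma)\le\beta_j^+(\gamma)$ be the roots of $(\beta-\gamma)(\beta-1)=\gamma\ell_j$, that is,
$$\beta_j^\pm=\tfrac12\Big(1+\gamma\pm\sqrt{(1-\gamma)^2+4\gamma\ell_j}\Big).$$
Define
$$\Lambda_\pm(\gamma)=\gamma+\sum_j(\beta_j^\pm-\gamma),\qquad\lambda_-=\max_{\gamma\ge0}\Lambda_-(\gamma),\qquad\lambda_+=\min_{\gamma\ge0}\Lambda_+(\gamma).$$
These are the functions that describe the free convolution [21] of Bernoulli laws with parameters $\ell_j$.

**Theorem 1.** *For every $\varepsilon>0$,*
$$\mathbb P\big(\operatorname{spec}G\subset[\lambda_--\varepsilon,\lambda_++\varepsilon]\big)\xrightarrow[n\to\infty]{}1,$$
*uniformly over all $d\ge2$ and all spaces $W_j$ with $\max\ell_j\le1/2$ and $L\le1$. Moreover,*
$$(1-\sqrt L)^2\le\lambda_-\le1\le\lambda_+\le(1+\sqrt L)^2.$$

*Proof.* The function $\Lambda_+$ is strictly convex, and $\Lambda_+(\gamma)\ge\max(\gamma,1)$ for $\gamma\ge0$. The function $\Lambda_-$ is strictly concave, with $\Lambda_-(0)=0$, $\Lambda_-'(1)\le0$ and $\Lambda_-(\gamma)\le\gamma$ for $\gamma\ge0$. So its maximizer lies in $[0,1]$, and $\lambda_-\le1\le\lambda_+$. The outer bounds follow from $\beta_j^\pm-\gamma=\gamma\ell_j/(\beta_j^\pm-1)$ and $\beta_j^-\le\gamma\le\beta_j^+$, taking $\gamma=1\pm\sqrt L$.

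**Step 1: boundedly many inputs.** In this step we allow any $L$, and also zero projections. By compactness and continuity of $\lambda_\pm$, we may fix $d$ and the numbers $\ell_j\in(0,1/2]$.

Choose one of the two signs, and put $u_j=\gamma/(\beta_j(\beta_j-1))$ and $s_j^2=u_j^2\ell_j(1-\ell_j)$. The equation for $\beta_j$ reads $\ell_j/(\beta_j-1)+(1-\ell_j)/\beta_j=1/\gamma$. This equation and its derivative give
$$\gamma(\beta_j-P_j)^{-1}=I+u_j(P_j-\ell_jI),\qquad\Lambda_\pm'(\gamma)=1-\sum_j\frac{s_j^2}{1+s_j^2}.\tag{11}$$

For the lower bound we may assume $\lambda_->\varepsilon$. In both cases we can choose $\gamma>0$ with $\Lambda_\pm'(\gamma)>0$ and $|\Lambda_\pm(\gamma)-\lambda_\pm|<\varepsilon/2$. For the upper sign, $\beta_j>1$ and $u_j>0$, and we take $\theta<1$ close to 1. For the lower sign, $0<\beta_j<1$ and $u_j<0$, and we take $\theta>1$ close to 1. Put $C_j=\theta\gamma(\beta_j-P_j)^{-1}$. Its diagonal entries are at most $\theta$ in the first case and at least $\theta$ in the second.

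There is a diagonal matrix $D_j$ of norm $O(n^{-1/2})$ for which
$$A_j=Q(C_j-\Delta C_j+D_j)Q$$
has zero diagonal. Indeed, the diagonal to be cancelled is $O(n^{-1/2})$, and the map $D\mapsto\Delta(QDQ)$ is within $3/n$ of the identity. Since $\ell_j\le1/2$, the rows of $P_j-\Delta P_j$ have squared norm at most $\ell_j(1-\ell_j)$. So the rows of $A_j$ have norm at most $\theta s_j+o(1)$. By (11) and Proposition 4, applied to slightly enlarged multiples of the $A_j$, the matrix $B$ has spectral radius below 1 with probability tending to one.

Now restrict all operators to $\mathbf 1^\perp$. For large $n$, we have $C_j\preceq I+A_j$ for the upper sign and $C_j\succeq I+A_j$ for the lower sign. We conclude with an inertia form of the Ihara–Bass identity. Let $\mathbf J$ be the $d\times d$ matrix of ones, and let $\operatorname{pos}$ and $\operatorname{neg}$ count positive and negative eigenvalues. The symmetric matrix
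$$\frac{\mathbf J\otimes I}{d-1}-\operatorname{diag}(I+tA_j)=\big((\mathbf J-I)^{-1}\otimes I\big)(I-tB)$$
is invertible for $0\le t\le1$. It therefore has $n-1$ positive eigenvalues at $t=1$, as it does at $t=0$. Put $M=\mathbf J\otimes I/(d-1)-\operatorname{diag}(C_j)$. Then $\operatorname{pos}M\ge n-1$ for the upper sign and $\operatorname{pos}M\le n-1$ for the lower sign.

Take the two Schur complements of
$$\begin{pmatrix}-\operatorname{diag}(C_j)&\mathbf 1_d\otimes I\\ \mathbf 1_d^T\otimes I&-(d-1)I\end{pmatrix}.$$
With $\lambda=\sum\beta_j-(d-1)\theta\gamma$, they give
$$\operatorname{pos}M=\sum_j\operatorname{neg}C_j+\operatorname{pos}(\lambda-S).$$
For the upper sign, $\operatorname{neg}C_j=0$, so $S\prec\lambda I$. For the lower sign, $\operatorname{neg}C_j=k_j$, so $S$ has at least $p$ eigenvalues in $[\lambda,\infty)$, that is, $G\succeq\lambda I$. Finally, $|\lambda-\lambda_\pm|<\varepsilon$ when $\theta$ is close enough to 1.

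**Step 2: many inputs of small total leverage.** Fix a small $\eta>0$. We show that, uniformly over families with $L\le\eta$,
$$\mathbb P\big(\|G-I\|>56\,\eta^{1/4}\big)\to0.\tag{12}$$
We use decoupling [22] and a self-bounding argument as in [23]. For a uniform random subset $J\subset[d]$, we have $\|G-I\|\le2\,\mathbb E_J\|\Phi_J^T\Phi_{J^c}\|$, where $\Phi_J$ keeps the columns of the inputs in $J$. For fixed $J$, inserting an independent uniform permutation matrix $\Pi$ between the two factors does not change the law of the product.

Condition on $\Phi$. Let $E$ and $E'$ be the spectral projections of $\Phi_J\Phi_J^T$ and $\Phi_{J^c}\Phi_{J^c}^T$ on $[\sqrt\eta,\infty)$. They annihilate $\mathbf 1$, and their diagonal entries are at most $\sqrt\eta$. Since $\|G\|\ge1$,
$$\|\Phi_J^T\Pi\Phi_{J^c}\|\le\|G\|\big(\|E\Pi E'\|+2\eta^{1/4}\big).$$
For nonzero projections, $\|E+\Pi E'\Pi^T\|=1+\|E\Pi E'\|$. By Step 1 with two inputs, the $L^q$ norm of the bounded variable $\|E\Pi E'\|$ is at most $5\eta^{1/4}$ for $n\ge n_0(q,\eta)$.

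The $L^q$ norm $N_q$ of $\|G-I\|$ therefore satisfies $N_q\le14\eta^{1/4}(1+N_q)$, so $N_q\le28\eta^{1/4}$. The probability in (12) is eventually at most $2^{-q}$, and $q$ is arbitrary.

**Step 3: the general case.** Put $\varrho=56\eta^{1/4}$. Split the inputs into at most $1+2/\eta$ blocks, each of which is a single input or has total leverage $L_b\le\eta$. By (12), with probability tending to one, the Gram matrices of all blocks satisfy $\|G_b-I\|\le\varrho$. If there is only one block, we are done.

Otherwise, let $E_b$ be the projection on the column space of block $b$, replaced by zero if $\|G_b-I\|>\varrho$. The $E_b$ are independent, and their laws are invariant under permutations. For a block of several inputs, the diagonal entries of $E_b$ are at most $L_b/(1-\varrho)\le1/2$. We may thus conjugate the $E_b$ by new independent permutations and apply Step 1 conditionally. Let $\lambda'_\pm$ be the resulting edges. Up to $o_p(1)$, the spectrum of $G$ lies in $[(1-\varrho)\lambda_-',(1+\varrho)\lambda_+']$.

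For $\gamma\ge0$, the quantity $\pm(\beta^\pm-\gamma)$ is a nonnegative concave function of $\ell$. It is therefore subadditive, and dividing $\ell$ by $1-\varrho$ multiplies it by at most $1/(1-\varrho)$. Hence $\lambda'_+\le\lambda_+/(1-\varrho)$. Since the maximizer of $\Lambda_-$ is at most 1, we also have $(1-\varrho)\lambda_-'\ge\lambda_--\varrho$. Taking $\eta$ small ends the proof. $\blacksquare$

### 4.3 The exact risk

The residual $\boldsymbol r$ in (4) depends on the same permutations as $S$. The first lemma handles this dependence for a fixed number of inputs. The second allows us to reduce to that case.

**Lemma 1.** *Consider an LHS with a fixed number $D$ of inputs. Let $M_b=\Pi_bM_b^\circ\Pi_b^T$, where the $M_b^\circ$ are symmetric, uniformly bounded, and satisfy $\|\Delta M_b^\circ\|_F^2=o(n)$. Fix a nonempty reduced word $w$.*

1. *We have $n^{-1}\mathbb E\|\Delta M_w\|_F^2\to0$.*
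2. *Let $\varphi,\chi$ be functions on $[n]^D$ with bounded fourth moments. If $\varphi$ has conditional mean zero given coordinate $w_1$, then $n^{-1}\boldsymbol\varphi^TM_w\boldsymbol\chi\approx0$.*

*Proof.* The first assertion follows from Proposition 2. For the second, truncating both functions and recentering $\varphi$ conditionally changes the expression by an arbitrarily small amount in $L^1$. So we may assume that they are bounded. Put $h=M_w\boldsymbol\chi$ and $T=n^{-1}\boldsymbol\varphi^Th$. Then $T$ is bounded.

Take independent uniform indices $i$ and $i_b$, for $b\ne w_1$. In each column $b\ne w_1$ of the design, exchange the entries $i$ and $i_b$. Primes will refer to the new design, which has the same law and is independent of the indices. Given the old design and $i$, the coordinates of $x'^{(i)}$ other than $w_1$ are independent and uniform. Therefore
$$\mathbb E[T'\varphi(x'^{(i)})h_i']=\mathbb ET^2,\qquad\mathbb E[T\varphi(x'^{(i)})h_i]=0.\tag{13}$$

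With $v_b=e_i-e_{i_b}$, we have $M_b'-M_b=v_bv_b^TM_b'-M_bv_bv_b^T$, while $M_{w_1}$ is unchanged. Telescope $h'-h$, keeping unprimed factors on the left. It becomes a sum of boundedly many vectors $\alpha M_{\tilde w}e_s$, where $\tilde w$ is a nonempty prefix of $w$ and $s$ is one of the chosen indices. Each scalar $\alpha$ is bounded or is a coordinate, at a chosen index, of a vector of norm $O(\sqrt n)$ determined by the new design. Thus $\mathbb E\alpha^2=O(1)$.

It follows that $\mathbb E(T'-T)^2=O(1/n)$. Moreover $M_{\tilde w}(i,s)\to0$ in $L^2$, by the first assertion if $s$ is the index $i$, and by the norm bound otherwise. So $\mathbb E|h_i'-h_i|\to0$. Since $\mathbb Eh_i^2=O(1)$, the two expectations in (13) differ by $o(1)$. $\blacksquare$

**Lemma 2.** *Let $Z_j^1,\dots,Z_j^m$, for $j\in[d]$, be matrices of compatible sizes, and let $N=\sum_wZ^1_{w_1}\cdots Z^m_{w_m}$, summed over reduced words. Assign the inputs independently and uniformly to $D$ blocks. Form the same expression from the block sums $\sum_{j\in b}Z_j^s$, and let $N_D$ be its mean over the assignment. Then, with $C_m$ depending only on $m$,*
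$$\|N\|+D\,\|N-N_D\|\le C_m\max_{D'\le m}\|N_{D'}\|.$$

*Proof.* In $N_D$, a word in $[d]$ is weighted by the probability that consecutive letters fall in different blocks. This probability is zero if the word is not reduced. Otherwise it is a chromatic polynomial in $D$ divided by its leading term. So $N_D$ is a polynomial in $1/D$ of degree less than $m$, with constant term $N$. Its coefficients are bounded by interpolation at $D=1,\dots,m$. $\blacksquare$

In the next theorem, $d\ge2$, the spaces $W_j$ and the code may all depend on $n$.

**Theorem 2.** *Suppose that the following hypotheses hold:*

* **(H1)** *$\max_j\ell_j\le1/2$ and $\limsup L<1$;*
* **(H2)** *$n^{-1}\sum_j\|\Delta P_j^\circ-a_jI\|_F^2\to0$;*
* **(H3)** *$\|r\|_4=O(1)$, and the $\zeta_i$ are i.i.d., independent of the design, centered, with variance $\sigma^2\ge0$ and bounded fourth moment.*

*Then, with $\kappa=\sum_ja_j(1-a_j)/(1-a)$,*
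$$\|\hat f-f^*\|_2^2=\kappa\big(\sigma^2+\|r_{rem}\|_2^2\big)+\sum_j\frac{\kappa-a_j}{1-a_j}\|r_j\|_2^2+o_p(1).\tag{14}$$
*Moreover, for deterministic $h=\sum h_j$ with $h_j\in W_j$ and $\|h\|_4=O(1)$,*
$$n\operatorname{Var}\big(\langle\hat f,h\rangle\mid\text{design}\big)=\sigma^2\sum_j\frac{1-a_j}{1-a}\|h_j\|_2^2+o_p(1).\tag{15}$$

Hypothesis (H2) holds when the leverages of each input are constant. Under (H1) it also holds whenever $\max\ell_j\to0$, since its left side is at most $\sum\ell_ja_j$.

*Proof.* By Theorem 1, for some fixed $\lambda_0>0$, the event $\mathcal E=\{\operatorname{spec}G\subset[\lambda_0,5]\}$ has probability tending to one. We work on $\mathcal E$. In this proof, $\beta_j=\beta_j^-(\gamma)$, $z=\Lambda_-(\gamma)$ and $u_j$ are defined with $a_j$ in place of $\ell_j$.

**Step 1: an expansion of the resolvent.** Fix $\gamma\le-\gamma_0$, where $\gamma_0$ is a large absolute constant. Then $u_j=O(1/|\gamma|)$. Put $A_j=u_j(P_j-a_jI)$, and let $Y_m$ be the sum of the $A_w$ over reduced words of length $m$, with $Y_0=I$. Sorting words by their first letter gives the formal identity
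$$\sum_{m\ge0}t^mY_m=\Big(I-\sum_jtA_j(I+tA_j)^{-1}\Big)^{-1}.$$
For $|t|\le2$, the $j$th summand on the right is $O(1/|\gamma|)P_j+O(a_j/|\gamma|)I$. As $\|S\|\le5$, the sum has norm at most $1/2$. Cauchy's estimate gives $\|Y_m\|\le2^{1-m}$, and (11) yields
$$\gamma(z-S)^{-1}=\sum_{m\ge0}Y_m.\tag{16}$$

**Step 2: three negligible terms.** Let $\varphi=r_{rem}$, and let $\chi$ have a bounded fourth moment. Let $v_j$ and $v_j'$ be centered functions of input $j$, with $\sum_j(\|v_j\|_2^2+\|v_j\|_4^4)$ bounded, and likewise for $v'_j$. We claim that, for fixed $m$,
$$n^{-1}\operatorname{tr}Y_m\approx0,\qquad n^{-1}\boldsymbol\varphi^TY_m\boldsymbol\chi\approx0\qquad(m\ge1),\tag{17}$$
$$n^{-1}\sum_{jwk\text{ reduced},\ |w|=m}\boldsymbol v_j^TA_w\boldsymbol v_k'\approx0\qquad(m\ge0).\tag{18}$$

All signed partial sums of the $A_j$ have bounded norm on $\mathcal E$. By Lemma 2, replacing the inputs by $D$ random blocks, and averaging over the assignment, changes each expression by $O(1/D)$ in $L^1$. For (18), the lemma is used with $m+2$ factors.

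Fix $D$ and an assignment. Permute the rows of each block by a new independent uniform permutation, which preserves the law of the design. Conditionally on the original design, we get an LHS with $D$ inputs, whose levels are the rows of the blocks. Its matrices $M_b=\sum_{j\in b}A_j$ satisfy $\mathbb E\|\Delta M_b\|_F^2=o(n)$, by independence and (H2). By (3), the functions involved have fourth moments $O_p(1)$ on the new grid.

Lemma 1 now shows that each of the finitely many block words is negligible in the trace, and also in (18), since $\sum_{j\in b}v_j$ has mean exactly zero over the rows of its block. For $m=0$ in (18), we use (2) instead. These terms are bounded in $L^2$ on $\mathcal E$, and the sequence of assignments was arbitrary. The convergence therefore holds in $L^1$, uniformly over assignments.

For the second part of (17), let $\varphi^b$ be the conditional mean of $\varphi$ given coordinate $b$ of the new grid. Let $V_b$ be the sum of the reduced block words of length $m$ starting with $b$. Lemma 1 applies to $\varphi-\varphi^b$, and leaves
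$$\Big|n^{-1}\sum_b(\boldsymbol\varphi^b)^TV_b\boldsymbol\chi\Big|\le\Big(n^{-1}\sum_b|\boldsymbol\varphi^b|^2\Big)^{1/2}\Big(n^{-1}\sum_b|V_b\boldsymbol\chi|^2\Big)^{1/2}.$$
Lemma 2 bounds $\|\sum_b\pm V_b\|$ independently of $D$ and of the signs. Averaging over the signs gives $\sum_b|V_b\boldsymbol\chi|^2\le C|\boldsymbol\chi|^2$.

A set of at least two inputs lies in a single block with probability at most $1/D$. Applying (2) in each block other than $b$, and averaging over assignments, we get
$$\mathbb E\,n^{-1}\sum_b|\boldsymbol\varphi^b|^2\le\Big(\frac1D+\frac D{n-1}\Big)\|\varphi\|_2^2.$$
Letting $n\to\infty$ and then $D\to\infty$ proves (17) and (18).

**Step 3: the resolvent far from the spectrum.** Suppose that $A_j\boldsymbol v_j=\alpha_j\boldsymbol v_j$ for bounded deterministic $\alpha_j$, and let $v=\sum v_j$. Split $\boldsymbol v^TY_m\boldsymbol v=\sum\boldsymbol v_j^TA_w\boldsymbol v_k$ according to whether $j=w_1$ and whether $k=w_m$. Absorb each matching letter into the adjacent vector. All terms are then covered by (18), except those with $j=k$ and $w$ empty or equal to $j$. By (16),
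$$n^{-1}\gamma\,\boldsymbol v^T(z-S)^{-1}\boldsymbol v\approx\sum_j(1+\alpha_j)\|v_j\|_2^2.$$
By (11), $1+\alpha_j$ equals $\gamma/\beta_j$ for $v_j=r_j$, and $\gamma/(\beta_j-1)$ for $v_j=h_j$. The terms involving $r_{rem}$ are given by (17) for $m\ge1$ and by (2) for $m=0$. Altogether,
$$\begin{aligned}
n^{-1}\operatorname{tr}(z-S)^{-1}&\approx1/\gamma,\\
n^{-1}\boldsymbol r^T(z-S)^{-1}\boldsymbol r&\approx\|r_{rem}\|_2^2/\gamma+\textstyle\sum_j\|r_j\|_2^2/\beta_j,\\
n^{-1}\boldsymbol h^T(z-S)^{-1}\boldsymbol h&\approx\textstyle\sum_j\|h_j\|_2^2/(\beta_j-1).
\end{aligned}\tag{19}$$

**Step 4: continuation to $\gamma=0$.** For $\gamma\le0$, we have $(1-\gamma)^2+4\gamma a_j\ge1$, $\beta_j\le0$ and $z\le0$. Also $\beta_j-\gamma=\gamma a_j/(\beta_j-1)$. Hence $\beta_j$ and $z$ are holomorphic and uniformly bounded on a fixed connected neighborhood of $[-2\gamma_0,0]$, on which we may assume $\Re z\le\lambda_0/2$.

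Multiply the first two lines of (19) by $z$. Both sides of all three lines are then holomorphic and $O_p(1)$ on this neighborhood. Here we use that $1/\beta_j=\beta_j^+/(\gamma(1-a_j))$ and that $\boldsymbol h$ lies in the range of $S$. Every limit in law of the differences vanishes on $[-2\gamma_0,-\gamma_0]$, and so vanishes identically. We may therefore compare derivatives at $\gamma=0$.

Near zero,
$$z=(1-a)(\gamma-\kappa\gamma^2)+O(\gamma^3),\quad\beta_j=(1-a_j)\gamma+O(\gamma^2),\quad\beta_j^+=1+a_j\gamma+O(\gamma^2).$$
The derivative of $z(z-S)^{-1}$ with respect to $z$ at zero is $-S^+$. We obtain
$$n^{-1}\operatorname{tr}S^+\approx\kappa,\qquad n^{-1}\boldsymbol r^TS^+\boldsymbol r\approx\kappa\|r_{rem}\|_2^2+\sum_j\frac{\kappa-a_j}{1-a_j}\|r_j\|_2^2,$$
$$n^{-1}\boldsymbol h^T(S^+)^2\boldsymbol h\approx\sum_j\frac{1-a_j}{1-a}\|h_j\|_2^2.$$
Given the design, the terms of (4) involving $\zeta$ have mean $\sigma^2n^{-1}\operatorname{tr}S^+$ and variance $O_p(1/n)$. This proves (14). Since $\langle\hat f,h\rangle=n^{-1}\boldsymbol h^TS^+y$, the last display proves (15). $\blacksquare$

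The same computation shows that the edges in Theorem 1 are attained for balanced models.

**Corollary 1.** *Suppose that $\ell_j=a_j=a/d$ for all $j$, and that $a$ has a limit in $(0,1)$. For any sequence $d\ge2$, the extreme eigenvalues of $G$ are $\lambda_\pm+o_p(1)$, and*
$$\lambda_\pm=\big(\sqrt{1-a/d}\pm\sqrt{a-a/d}\big)^2.$$

*Proof.* Put $\delta=1/d$ and $s=1/\gamma$. Eliminating $\beta_j$ from $z=\Lambda_\pm(\gamma)$ gives
$$z(\delta z-1)s^2+\big((1-2\delta)z+1-a\big)s-(1-\delta)=0.$$
The discriminant is $z^2-2(1+a-2a\delta)z+(1-a)^2$. The critical values $\lambda_\pm$ are its two zeros, which gives the formula.

Along a subsequence where $\delta$ converges, (19) shows that the spectral law of $S$ converges in probability. The Cauchy transform of the limit solves the limiting equation, so it cannot be holomorphic at a simple zero of the discriminant. Both zeros thus belong to the limiting support. Theorem 1 gives the opposite inequalities. $\blacksquare$

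## 5 Application: parameter estimation with few runs

### 5.1 Generalized linear models

Let $\mathcal I$ be a closed interval, and let $\rho(y,t)$ be a loss with $\partial_t^2\rho\ge c>0$ on $\mathcal I$. Put $\psi=\partial_t\rho$. Let $\hat m$ minimize $\sum_i\rho(y_i,m(x^{(i)}))$ over the metamodels, intercept included, whose values at the runs lie in $\mathcal I$. For $\mathcal I=\mathbb R$, this is a $Z$-estimator. For bounded $\mathcal I$, it includes constrained Poisson and logistic regression.

**Corollary 2.** *Assume (H1), and let $m_0$ be a metamodel with values in $\mathcal I$. Suppose that, given the design, the scores $\psi_i=\psi(y_i,m_0(x^{(i)}))$ are independent and centered, with variance at most $\sigma^2$. Then, for each $\varepsilon>0$, with probability tending to one,*
$$\mathbb E\big(\|\hat m-m_0\|_2^2\mid\text{design}\big)\le\frac{(1+\varepsilon)\,\sigma^2(p+1)}{c^2\,n\,(1-\sqrt L)^2}.$$

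*Proof.* Let $v=\hat{\boldsymbol m}-\boldsymbol m_0$, and let $H$ be the projection on the span of $\mathbf 1$ and the columns of $\Phi$. Optimality and strong convexity give $c|v|^2\le-\sum_i\psi_iv_i\le|H\psi|\,|v|$. The conditional mean of $|H\psi|^2$ is at most $\sigma^2(p+1)$. Since $\Phi^T\mathbf 1=0$, we have $|v|^2\ge n\lambda_{\min}(G)\|\hat m-m_0\|_2^2$. Theorem 1 concludes. $\blacksquare$

### 5.2 Examples and comparison with i.i.d. sampling

* **Step functions.** Use $k_j+1$ equal bins for input $j$, where $k_j+1$ divides $n$. Under classic or centered LHS, all leverages of that input equal $a_j$.
* **Trigonometric polynomials.** Use degree $k_j/2\le n/4$ for input $j$. Under centered LHS, all its leverages again equal $a_j$.
* **Linear regression.** Under centered LHS, the leverages are below $3/n$. Thus (H1) and (H2) hold when $\limsup d/n<1/3$.

In the first two cases $L=p/n$, and the grid and Lebesgue norms agree on the model. For step functions, the whole result can be stated on the unit cube.

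**Corollary 3.** *Fit step functions as above to a classic LHS, with $\limsup p/n<1$ and noise as in (H3). Let $g_j$ and $g_{rem}$ now denote the Lebesgue ANOVA components of the code. Suppose that $\int g_{rem}^4=O(1)$ and that the $L^2$ distance from $\sum g_j$ to the model tends to zero. Then*
$$\int_{[0,1]^d}\Big(\hat f-\sum_jg_j\Big)^2=\kappa\Big(\sigma^2+\int_{[0,1]^d}g_{rem}^2\Big)+o_p(1).$$

*Proof.* By Theorem 1, a function with mean square $o_p(1)$ over the runs has a negligible fit. By linearity, we may therefore assume $g=g_{rem}$.

Averaging over the random levels of one input multiplies by at most $1/n$ the mean square of an ANOVA component containing that input. Applied to $g^2$, this gives $\|g\|_2^2\approx\int g^2$. Applied to $g$, it shows that the grid mean is negligible, and that the expected sum of the squared norms of the grid main effects is at most
$$\sum_{|u|\ge2}|u|\,n^{1-|u|}\int g_u^2\le\frac2n\int g^2.$$
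We discard these effects and apply Theorem 2 conditionally on the levels. The remaining function has fourth moment $O_p(1)$ by (3). $\blacksquare$

The familiar coupon collector obstruction rules out such stability under independent sampling.

**Proposition 5.** *Take an i.i.d. uniform design, and either step functions or trigonometric polynomials with $\liminf k_1/n>0$. Then*
$$\inf_m\ \frac{n^{-1}\sum_im(x^{(i)})^2}{\int m^2}=o_p(1),$$
*where $m$ ranges over the nonzero metamodels, intercept included.*

*Proof.* With probability tending to one, the first coordinates leave an empty interval of length $(\log n)/(2n)$, and every interval of that length contains $O(\log n)$ points. For step functions, the gap contains a bin, whose indicator vanishes at every run.

For trigonometric polynomials, take the Dirichlet kernel centered in the gap. Its squared norm is $k_1+1$, and its modulus is at most $1/(2t)$ at circular distance $t$ from its center. Its mean square over the runs is therefore $O(n/\log n)$. $\blacksquare$

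For example, take two inputs with $n/4$ bins each, that is, about two runs per parameter. The i.i.d. fit is not identifiable, with probability tending to one. Under LHS, the extreme Gram eigenvalues tend to $1\pm\sqrt3/2$ and $\kappa\to3/4$. A Gaussian design matrix of the same size has risk factor 1.

## 6 Conclusion and prospects

With a fixed number of parameters, LHS changes a variance constant. With a number proportional to the sample size, it can decide whether an additive metamodel is estimable at all. Under (H1) the fit is stable for any number of inputs. Under (H1)–(H3), its error depends asymptotically on the code only through the norms of the interactions and of the missed main effects.

Several questions remain. The condition on $L$ is optimal for constant leverages, but only sufficient in general, and the restriction $\ell_j\le1/2$ comes from our proof. For nonlinear $Z$-estimators we have an error bound, but no exact risk or limit law. Metamodels with interaction terms, and the estimation of Gaussian process parameters raised in [5], are not covered.
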